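\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dme}{\mathbf{d}}
\newcommand{\cme}{\mathbf{c}}
\newcommand{\sched}{\mathbf{E}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\out}{\mathit{out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Succ}{\mathit{Succ}}

\begin{document}

\title{Limit Frequencies of Timed Automata over\\
Asymptotically Mean Stationary Processes}
\author{Claude}
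\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic timed automaton (DTA) reading the runs of a stochastic process
defines performance measures, namely the limit frequencies of its locations.
These are known to exist almost surely, and to take finitely many values, over
semi-Markov processes with suitably positive delay densities. We show that
neither the densities, nor the Markov property, nor determinism is needed.
Discrete frequencies exist almost surely over every time-divergent,
asymptotically mean stationary process, and they take finitely many values if
the process has finitely many ergodic components. The same holds for timed
frequencies if the mean delay is finite. Both statements extend to
nondeterministic timed automata without silent edges and to monadic
second-order properties of prefixes. For a DTA with location set $Q$ and $n$
clocks, each ergodic component contributes at most $|Q|\rho^n$ values, where
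$\rho$ is the least number of steps that can outlast the largest constant of
the DTA. This bound is attained. We prove that the results apply to all
time-divergent finite semi-Markov processes, with arbitrary delay laws. They
also apply to generalized semi-Markov processes with finite-mean delays in
which no state schedules two events that can each start an endless chain of
events lacking densities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about a stochastic real-time system ask how often something
happens in the long run: which fraction of requests is served on time, or for
which fraction of time the system is late. Br\'azdil, Kr\v{c}\'al,
K\v{r}et\'{\i}nsk\'y, Ku\v{c}era and \v{R}eh\'ak~\cite{BKKKR} proposed to
write such questions as \emph{deterministic timed automata} (DTA). The automaton
reads the timed word produced by the system. The \emph{discrete measure} $\dme$
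records the limit fraction of steps spent in each location, and the \emph{timed
measure} $\cme$ records the limit fraction of time.

The proposal makes sense for any process that produces timed words, provided
that the limits exist. The main theorem of~\cite{BKKKR} (Theorem~3.1 there)
says that $\dme$ exists almost surely and takes finitely many values when the
system is a finite semi-Markov process (SMP) satisfying the following
condition.
\begin{itemize}
\item[($\ast$)] Each delay has a density that vanishes outside an interval
  $[\ell,u]$ or $[\ell,\infty)$ with integer bounds, and is bounded away from
  zero on every compact part of that interval.
\end{itemize}
It is remarked there that finite unions of rational intervals may be allowed
too. Even so, fixed delays, discrete laws and irrational bounds are excluded.
So are lognormal laws and Erlang laws with two or more phases, whose densities
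tend to zero at the origin. Later work~\cite{BKKR} established the analogous
statement for the state frequencies of \emph{single-ticking} generalized
semi-Markov processes (GSMPs). There, a delay is either a fixed integer or has
a continuous density that is positive on a closed interval with integer bounds.

In this paper we separate the observer from the observed process. A process is
\emph{asymptotically mean stationary} (AMS) when every bounded measurable
function of its future has an almost sure long-run average. This alone says
nothing immediate about a timed automaton, whose location depends on the whole
past through uncountably many clock valuations. We show that it is nevertheless
enough.

\emph{Our contribution} is the following. Time is always assumed to diverge
almost surely.
\begin{enumerate}
\item[(1)] Over every AMS process, $\dme$ exists almost surely. If the process
  has finitely many ergodic components, which we call \emph{regimes}, then
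  $\dme$ takes finitely many values. The same is true of $\cme$ when the mean
  delay is finite, and this hypothesis cannot be omitted.
\item[(2)] Item (1) remains true for the frequency of prefixes accepted by a
  \emph{nondeterministic} timed automaton without silent edges, and for the
  frequency of prefixes satisfying a sentence of monadic second-order logic
  with time constraints. Already the former class cannot be determinized and
  has an undecidable universality problem~\cite{AD}.
\item[(3)] For a DTA with location set $Q$, $n$ clocks and largest constant
  $B$, each regime contributes at most $|Q|\rho^n$ values. Here $\rho$ is the
  least number of consecutive steps that last longer than $B$ with positive
  probability in that regime. For all $|Q|\ge2$, $n\ge1$ and $\rho\ge2$ the
  bound is attained, even under~($\ast$).
\item[(4)] Every finite SMP, whatever its delay laws, is AMS with finitely many
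  regimes. So is every \emph{admissible} GSMP: one with finite-mean delays in
  which no state schedules two events that can each start an endless causal
  chain of events without densities. This class contains the single-ticking
  GSMPs, and all GSMPs whose delays have finite means and arbitrary densities.
\end{enumerate}
Thus the existence and finiteness statements of both \cite{BKKKR} and
\cite{BKKR} become special cases. Item (3) adds information already
under~($\ast$). In~\cite{BKKKR} the values are counted through a region graph,
whose size grows with the number of states of the SMP. We get at most
$|Q|(B+1)^n$ values for each bottom strongly connected component (BSCC) of the
SMP, however large the component is. Over an irreducible continuous-time Markov
chain we get at most $|Q|$ values, however many clocks are used. Our results
are structural; we do not extend the approximation algorithms
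of~\cite{BKKKR,BKKR}.

For an illustration, take a controller that polls a device periodically. Each
poll starts a job with a lognormal duration and a time-out of fixed length, and
independent failures and repairs have Weibull durations. The period and the
time-out need not be commensurable. This is an admissible GSMP. Hence the
long-run fraction of events at which, say, ``an odd number of jobs finished in
the last ten seconds'' exists almost surely and has finitely many possible
values.

\emph{Proof techniques.} Regions are of little use here, because under a
general delay law two valuations from one region may have different possible
successors. We rely on a different finiteness property. Once the input word is
fixed, a clock either exceeds $B$ or measures the time since one of the
finitely many events of the last $B$ time units. So only finitely many
configurations are compatible with the input at any moment. This property
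survives the subset construction, which gives~(2). Over a stationary input the
finite sets shrink to a \emph{core}, on which the automaton acts by bijections.
The ergodic theorem applies to the core, and the size of the core can be
bounded at a moment when the input is sparsest. The GSMP part of~(4) needs a
separate argument, which follows the causal ancestry of the pending events.

\emph{Related work.} The closest works are~\cite{BKKKR,BKKR}; see also the
thesis~\cite{Krcal}. Our notions of causality and ticking adapt those
of~\cite{BKKR}. Ergodic theorems for GSMPs under irreducibility and
positive-density assumptions can be found in~\cite{Haas}. For untimed machines,
the existence of frequencies is known. Kieffer and Rahe~\cite{KR} showed that
finite-state Markov channels preserve the AMS property, and Berth\'e,
Goulet-Ouellet and Perrin~\cite{BGP} proved that regular languages have
densities under all shift-invariant measures.

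Several of our tools are borrowed. The core and its counting measure come from
the backward scheme for non-monotone stochastic recursions; see
Lisek~\cite{Lisek} and, in particular, Moyal~\cite{Moyal}. Representing clocks
by pointers to earlier events is familiar from the determinization of timed
automata~\cite{BBBB}, and our treatment of logic follows B\"uchi's
induction~\cite{Buchi}. Lemma~\ref{lem:doeblin} is an averaged form of
Doeblin's condition, and is a version for transition kernels of the mean
constrictivity criterion of Barrientos, Nakamura, Nakano and
Toyokawa~\cite{BNNT}.

\section{Preliminaries}\label{sec:prelim}

Fix a finite alphabet $\Sigma$. A \emph{timed word} is a sequence
$w=a_0\,t_0\,a_1\,t_1\cdots$ with $a_i\in\Sigma$ and $t_i\in\Rset_{\ge0}$.
Position $i$ occurs at time $\tau_i=t_0+\dots+t_{i-1}$. Let $\Omega$ be the set
of timed words with $\tau_i\to\infty$, equipped with its Borel $\sigma$-field.
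The \emph{shift} $\theta:\Omega\to\Omega$ deletes $a_0t_0$. A Borel set $G$ is
\emph{invariant} if $\theta^{-1}G=G$. We write $\calW$ for the set of finite
words $a_0t_0\cdots t_{r-2}a_{r-1}$ with $r\ge1$, and $|W|$ for the number $r$
of letters in $W\in\calW$.

\subsection{Asymptotically mean stationary processes}

A \emph{process} is a probability measure on $\Omega$, so divergence of time is
part of the definition. A process is \emph{stationary} if $\theta$ preserves
it. It is \emph{ergodic} if it is stationary and every invariant set has
probability $0$ or~$1$.

\begin{definition}
A process $\calP$ is \emph{AMS} if there is a stationary process $\mu$ such
that $\calP(G)=\mu(G)$ for all invariant $G$. It has \emph{finite mean delay}
if $\Ex_\mu[t_0]<\infty$. It has \emph{regimes} $\mu_1,\dots,\mu_b$ if these
are ergodic processes and $\mu$ is their convex combination with positive
weights.
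\end{definition}

By a theorem of Gray and Kieffer~\cite{GK}, this is equivalent to the usual
definition of AMS, and also to the almost sure convergence of
$\frac1N\sum_{i<N}F(\theta^iw)$ for all bounded measurable $F$. Our proofs do
not use these equivalences. They do use Birkhoff's theorem: if $T$ preserves a
probability measure and $F$ is integrable or non-negative, then
$\frac1N\sum_{i<N}F\circ T^i$ converges almost surely to the conditional
expectation of $F$ given the $T$-invariant sets.

\subsection{Semi-Markov and generalized semi-Markov processes}

An \emph{SMP} consists of a Markov chain on a finite set $S$, with an initial
distribution, a labelling $L:S\to\Sigma$, and a probability law
$\mathbf{D}(s,s')$ on $\Rset_{\ge0}$ for each transition. Given the path
$s_0s_1\cdots$ of the chain, the delays $t_i$ are independent with laws
$\mathbf{D}(s_i,s_{i+1})$. The generated word is
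$L(s_0)\,t_0\,L(s_1)\,t_1\cdots$. We delete unreachable states and require only
that time diverges almost surely.

A \emph{GSMP} has a finite set $S$ of states labelled by $L:S\to\Sigma$, and a
finite set $\calE$ of \emph{events}. Each event $e$ has a delay law $F_e$ on
$(0,\infty)$. Each state $s$ \emph{schedules} a non-empty set
$\sched(s)\subseteq\calE$, and each non-empty $J\subseteq\sched(s)$ determines
a distribution $\Succ(s,J)$ on $S$. A \emph{configuration} is a pair $(s,\nu)$,
where $\nu:\sched(s)\to(0,\infty)$ gives the remaining times. The initial
configuration may have any distribution.

A step from $(s,\nu)$ takes time $t=\min_e\nu(e)$. The events in
$J=\{e\mid\nu(e)=t\}$ \emph{fire}, and $s'$ is drawn from $\Succ(s,J)$. An
event of $\sched(s')$ that belongs to $\sched(s)\setminus J$ continues with
remaining time $\nu(e)-t$. Every other $e\in\sched(s')$ is \emph{new} and gets
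an independent sample from $F_e$. The configurations form a Markov chain
$\Phi_0,\Phi_1,\dots$, and $(s,\nu)$ contributes the letter $L(s)$ and the
delay $t$ to the generated word.

An event $e$ is \emph{regular} if $F_e$ has a density, and \emph{irregular}
otherwise. We say that $e$ \emph{causes} $e'$ if there are $s,J,s'$ with
$e\in J$ and $\Succ(s,J)(s')>0$ such that $e'$ is new in this step.

\begin{definition}
An event $e$ is \emph{ticking} if there is an infinite sequence
$e=e_0,e_1,\dots$ of irregular events in which each event causes the next. A
GSMP is \emph{admissible} if every $F_e$ has a finite mean and no state
schedules two ticking events.
\end{definition}

In a single-ticking GSMP of~\cite{BKKR}, all means are finite and the irregular
events are the fixed-delay ones. They are linearly ordered so that causing is
strictly increasing on them, except that the least one may cause itself. Only
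the least one can therefore be ticking, and the GSMP is admissible.

\subsection{Timed automata and observers}

A \emph{timed automaton}~\cite{AD} has a finite set $Q$ of locations, an
initial location $q_0$, $n$ clocks, and finitely many edges $(q,a,g,X,q')$.
Here $a\in\Sigma$, the guard $g$ is a conjunction of comparisons of clocks with
non-negative integers, and $X$ is a set of clocks. The clocks start at $0$.
Reading a delay adds it to all clocks. Reading a letter $a$ in $q$ means taking
an edge $(q,a,g,X,q')$ whose guard holds and resetting the clocks in $X$. The
automaton is a \emph{DTA} if exactly one edge is available for each location,
letter and valuation.

An \emph{MSO sentence} speaks about a word of $\calW$. It uses Boolean
connectives, quantifiers over positions and sets of positions, and the atoms
$x<y$, $x\in X$, ``the letter at $x$ is $a$'', and $|\tau_x-\tau_y|\bowtie c$,
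where ${\bowtie}\in\{<,\le,\ge,>\}$ and $c$ is a non-negative integer.

We treat all three formalisms at once. Given $B\ge0$, the \emph{window}
$W_i(w)$ is the longest factor $a_jt_j\cdots a_i$ of $w$ with $j\le i$ and
$\tau_i-\tau_j\le B$. An observer sees the window and has a finite memory,
whose size may depend arbitrarily on the length of the window.

\begin{definition}
An \emph{observer} $\calO$ consists of a horizon $B\ge0$, a countable set $M$
with finite non-empty subsets $M_1,M_2,\dots$, an element $\iota\in M$, a
finite set $O$ of outputs, and Borel maps
\[
 \upd:M\times\calW\times\calW\to M,\qquad \out:M\times\calW\to O
\]
such that $\upd(z,W,W')\in M_{|W'|}$. Its computation on $w$ is given by
$z_0=\iota$ and $z_{i+1}=\upd(z_i,W_i(w),W_{i+1}(w))$. Its $i$-th output is
$o_i=\out(z_i,W_i(w))$.
\end{definition}

\begin{lemma}\label{lem:observers}
For each of the following objects with constants at most $B$, there is an
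observer with horizon $B$ and the stated outputs.
\begin{enumerate}
\item[(a)] A DTA: $o_i$ is the location entered after $a_0t_0\cdots a_i$, and
  $|M_r|=|Q|r^n$.
\item[(b)] A timed automaton: $o_i$ is the set of locations reachable by
  reading $a_0t_0\cdots a_i$, and $|M_r|=2^{|Q|r^n}$.
\item[(c)] An MSO sentence: $o_i$ is its truth value on $a_0t_0\cdots a_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:observers}. The \emph{discrete} and
\emph{timed measures} of $\calO$ are the tuples $\dme=(\dme_o)_{o\in O}$ and
$\cme=(\cme_o)_{o\in O}$, where
\[
 \dme_o(w)=\lim_{N\to\infty}\frac1N\sum_{i=1}^N\mathbf 1[o_i=o],
 \qquad
 \cme_o(w)=\lim_{N\to\infty}
 \frac{\sum_{i=1}^Nt_i\,\mathbf 1[o_i=o]}{\sum_{i=1}^Nt_i}.
\]
A measure is \emph{well-defined} for $w$ if all its limits exist. In case (a)
these are the DTA measures of~\cite{BKKKR}. In case (b), the frequency of
accepted prefixes is the sum of the components whose index contains an
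accepting location.

\section{Measures over AMS Processes}\label{sec:main}

For the whole section, $\calO$ is an observer with horizon $B$. The \emph{span}
of an ergodic process $\mu$ is the least $\rho\ge1$ with $\mu(\tau_\rho>B)>0$.
It is finite because time diverges. Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $\calP$ be an AMS process.
\begin{enumerate}
\item The measure $\dme$ is well-defined almost surely. If $\calP$ has finite
  mean delay, then so is $\cme$.
\item Suppose that $\calP$ has regimes $\mu_1,\dots,\mu_b$ with spans
  $\rho_1,\dots,\rho_b$. Then there are disjoint Borel sets
  $\calR_1,\dots,\calR_k$ of total probability one, with
  \[
    k\ \le\ |M_{\rho_1}|+\dots+|M_{\rho_b}|,
  \]
  on each of which $\dme$ is constant. If $\calP$ has finite mean delay, the
  sets can be chosen so that $\cme$ is constant on each of them as well.
\end{enumerate}
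\end{theorem}

The hypotheses are verified for the standard models in
Section~\ref{sec:models}, where we prove the next theorem.

\begin{theorem}\label{thm:models}
\begin{enumerate}
\item[(a)] Every SMP is AMS. Its regimes are the stationary versions of its
  BSCCs.
\item[(b)] Every admissible GSMP generates an AMS process with finitely many
  regimes and finite mean delay.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let an SMP or an admissible GSMP be observed by a timed automaton or an MSO
sentence. Outside a null set, $\dme$ is well-defined and takes a finite number
$k$ of values. The same holds for the pair $(\dme,\cme)$, provided in the SMP
case that the transitions in BSCCs have finite mean delays. For a DTA with
constants at most $B$,
\[
 k\ \le\ |Q|\,(\rho_1^n+\dots+\rho_b^n).
\]
For a DTA and an SMP with $b$ BSCCs, this gives $k\le b\,|Q|(B+1)^n$ under
{\upshape($\ast$)}, and $k\le b\,|Q|$ if each BSCC has a transition with
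unbounded delay.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:observers} with the two theorems. Under~($\ast$), every
delay exceeds $B/(B+1)$ with positive probability, so $\rho_j\le B+1$. An
unbounded delay in the $j$-th BSCC gives $\rho_j=1$.
\end{proof}

The proof of Theorem~\ref{thm:main} has three parts. We first give a stationary
input an infinite past and study the memory contents that can arise from that
past. We then apply the ergodic theorem to the product of the input with these
contents. Finally, we express the conclusion by an invariant set, so that it
passes to AMS processes.

\subsection{The core of an observer}

Let $\mu$ be stationary, and let $\hat\mu$ be its stationary extension to words
$\omega$ indexed by $\Zset$. On these words $\theta$ is invertible. It is
standard that $\hat\mu$ is ergodic if $\mu$ is.

Let $\bar t$ be the conditional expectation of $\min(t_0,1)$ given the
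invariant sets. On the invariant set $\{\bar t=0\}$, all delays vanish almost
surely. As time diverges, $\bar t>0$ almost surely. Birkhoff's theorem for
$\theta^{-1}$ now gives $t_{-1}+t_{-2}+\dots=\infty$ almost surely. We restrict
ourselves to words in which time diverges in both directions. For these, the
windows $W_i(\omega)$, $i\in\Zset$, are finite and satisfy
$W_i(\omega)=W_0(\theta^i\omega)$. Put
\[
 Z(\omega)=M_{|W_0(\omega)|},\qquad
 f_\omega(z)=\upd(z,W_0(\omega),W_1(\omega)),
\]
and $f^j_\omega=f_{\theta^{j-1}\omega}\circ\dots\circ f_\omega$. Since
$f_\omega$ maps $Z(\omega)$ into $Z(\theta\omega)$, the sets
\[
 H_j(\omega)=f^j_{\theta^{-j}\omega}\bigl(Z(\theta^{-j}\omega)\bigr),
 \qquad j\ge0,
\]
form a decreasing sequence of non-empty subsets of the finite set $Z(\omega)$.
The sequence is eventually constant. Its limit $H(\omega)\ne\emptyset$ is the
\emph{core}. For each $z\in M$, the set $\{\omega\mid z\in H(\omega)\}$ is
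Borel.

\begin{lemma}\label{lem:core}
For $\hat\mu$-almost all $\omega$:
\begin{enumerate}
\item[(i)] $f_\omega$ is a bijection from $H(\omega)$ onto $H(\theta\omega)$;
\item[(ii)] $f^j_\omega(Z(\omega))=H(\theta^j\omega)$ for some $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, $f_\omega(H_j(\omega))=H_{j+1}(\theta\omega)$. Taking $j$ large
gives $f_\omega(H(\omega))=H(\theta\omega)$. Hence
$1/|H(\theta\omega)|-1/|H(\omega)|$ is non-negative. Its expectation is zero by
stationarity, so it vanishes almost surely. This proves~(i).

Next, $f^j_\omega(Z(\omega))=H_j(\theta^j\omega)$. For a fixed $j$, the
equality in (ii) therefore has probability $\hat\mu(H_j=H)$, which tends to
$1$ as $j\to\infty$.
\end{proof}

\subsection{The product system}

Let $w$ be a one-sided or two-sided word, $j$ a position, and
$z\in M_{|W_j(w)|}$. We can start $\calO$ at position $j$ with $z_j=z$ and let
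it continue on the windows of $w$. Let $\val(w,j,z)$ be the tuple of discrete
limit frequencies of this computation, if they exist. When we prove the
statements that assume finite mean delay, $\val$ denotes instead the pair of
the discrete and the timed tuple. Since time diverges, neither the existence
nor the value of $\val$ changes if we drop finitely many initial steps of the
computation.

\begin{proposition}\label{prop:stationary}
For $\hat\mu$-almost all $\omega$, the value $\val(\omega,j,z)$ exists for all
$j\in\Zset$ and $z\in Z(\theta^j\omega)$. If $\mu$ is ergodic with span $\rho$,
then almost surely all these values lie in a fixed set $V_\mu$ with
$|V_\mu|\le|M_\rho|$.
\end{proposition}

\begin{proof}
On the pairs $(\omega,z)$ with $z\in Z(\omega)$, define the map
$T(\omega,z)=(\theta\omega,f_\omega(z))$ and the probability measure $\mu^*$
given by
\[
 \int F\,d\mu^*=\int\frac1{|H(\omega)|}\sum_{z\in H(\omega)}F(\omega,z)\;
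 \hat\mu(d\omega).
\]
By Lemma~\ref{lem:core}(i) and stationarity,
\[
 \int F\circ T\,d\mu^*
 =\int\frac1{|H(\theta\omega)|}\sum_{z'\in H(\theta\omega)}F(\theta\omega,z')\;
 \hat\mu(d\omega)=\int F\,d\mu^*.
\]
So $T$ preserves $\mu^*$. Apply Birkhoff's theorem to the functions
$F_o(\omega,z)=\mathbf 1[\out(z,W_0(\omega))=o]$. In the finite-mean case,
apply it also to $t_0F_o$ and to $t_0$. The averages of $t_0$ have a finite
limit, which is at least $\bar t>0$. It follows that $\val(\omega,0,z)$ exists
$\mu^*$-almost surely, that is, for almost all $\omega$ and \emph{all}
$z\in H(\omega)$.

Put $V(\omega)=\{\val(\omega,0,z)\mid z\in H(\omega)\}$. We have
$\val(\omega,0,z)=\val(\theta\omega,0,f_\omega(z))$, so
Lemma~\ref{lem:core}(i) gives $V(\theta\omega)=V(\omega)$ almost surely. By
stationarity, all almost sure statements obtained so far hold simultaneously
for all shifts of $\omega$. By Lemma~\ref{lem:core}(ii), a computation started
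at any position with any permitted memory content eventually enters the core.
Its value therefore exists and belongs to $V(\omega)$.

Now let $\mu$ be ergodic. The lexicographically ordered list of the elements of
$V(\omega)$ is a measurable, almost surely invariant function of $\omega$.
Hence $V(\omega)$ almost surely equals a fixed set $V_\mu$. Observe that
$|W_0(\omega)|\le r$ iff $t_{-1}+\dots+t_{-r}>B$, and that this event has
probability $\mu(\tau_r>B)$. By the minimality of $\rho$, the event
$|W_0(\omega)|=\rho$ has positive probability. For almost all $\omega$ in this
event,
\[
 |V_\mu|=|V(\omega)|\le|H(\omega)|\le|Z(\omega)|=|M_\rho|.\qedhere
\]
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

Let $\mu$ be a stationary process that agrees with $\calP$ on invariant sets.
For part~1, let $V$ be the set of all real tuples of the appropriate length.
For part~2, let $V=V_{\mu_1}\cup\dots\cup V_{\mu_b}$. Note that if $\mu$ has
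finite mean delay, then so does every $\mu_j$.

Let $G$ be the set of $w\in\Omega$ with the following property: for all
sufficiently large $j$ and all $z\in M_{|W_j(w)|}$, the value $\val(w,j,z)$
exists and lies in $V$. This set is Borel, because $M$ is countable.

As soon as $\tau_i>B$, the window $W_i(w)$ does not reach position $0$. This
has two consequences. First, $W_i(w)=W_{i-1}(\theta w)$ for all large $i$, so
$G$ is invariant. Second, a two-sided word and its non-negative half have the
same windows at all large positions. Hence Proposition~\ref{prop:stationary},
applied to $\mu$ in part~1 and to each $\mu_j$ in part~2, gives $\mu(G)=1$. We
conclude that $\calP(G)=1$.

The actual computation of $\calO$ on $w$ satisfies $z_j\in M_{|W_j(w)|}$ for
all $j\ge1$. So for $w\in G$ its limit frequencies exist and lie in $V$. In
part~2, the sets $\calR_1,\dots,\calR_k$ are obtained by splitting $G$
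according to this value, and $k\le|V|\le\sum_j|M_{\rho_j}|$.\qed

\section{Regimes of SMPs and GSMPs}\label{sec:models}

We now prove Theorem~\ref{thm:models}. Both parts use the following fact.
Suppose that a word is generated from a Markov chain, as in an SMP or a GSMP.
For an invariant set $G$, let $h_G(x)$ be the probability of $G$ when the chain
starts in $x$. Since $G=\theta^{-i}G$, the value of $h_G$ at the $i$-th state
is the conditional probability of $G$ given the history up to that state. These
values form a martingale, which converges almost surely to $\mathbf 1_G$ by
L\'evy's zero--one law.

\subsection{Semi-Markov processes}

For a BSCC $C$, let $\mu_C$ be the stationary process obtained by starting the
SMP in the invariant distribution of $C$. For an invariant $G$, the function
$h_G$ is harmonic for the finite chain, and so it is constant on $C$ by the
maximum principle. The constant equals $\mu_C(G)$, and by the fact above it is
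$0$ or $1$. Thus $\mu_C$ is ergodic. The chain enters some BSCC almost surely,
whence
\[
 \calP(G)=\lim_{i\to\infty}\Ex[h_G(s_i)]
 =\sum_C\Pr(\text{the chain enters }C)\cdot\mu_C(G).
\]
This proves Theorem~\ref{thm:models}(a).

\subsection{Generalized semi-Markov processes}

Fix an admissible GSMP. Let $\Gamma$ be its set of configurations and $P$ the
transition kernel of the chain $\Phi$. Without positivity assumptions on
densities, we have no explicit lower bounds on the kernel of the kind used
in~\cite{BKKKR,BKKR}. We bound it from \emph{above} instead.

\begin{proposition}\label{prop:gsmp}
From every configuration, almost surely $\tau_N\to\infty$ and
$\limsup_N\tau_N/N<\infty$. Moreover, there is a finite measure $\varphi$ on
$\Gamma$ with the following property. For every $\varepsilon>0$ there is
$\gamma>0$ such that for all $x\in\Gamma$ and all Borel $A\subseteq\Gamma$,
\begin{equation}\label{eq:doeblin}
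 \varphi(A)\le\gamma\quad\Longrightarrow\quad
 \limsup_{N\to\infty}\frac1N\sum_{i<N}P^i(x,A)\le\varepsilon.
\end{equation}
\end{proposition}

The idea is to trace the due time of each pending event back through the events
that caused it. If the trace meets a regular event, then the influence of the
initial configuration is smoothed by a density. A trace that avoids regular
events for a long time consists mostly of ticking events, and admissibility
leaves room for only one source of such traces. A single source is harmless,
because a configuration records only \emph{differences} of times. The complete
proof is in Appendix~\ref{app:gsmp}.

\begin{lemma}\label{lem:doeblin}
Property~\eqref{eq:doeblin} implies that, for every initial distribution, the
generated process $\calP$ is AMS with finitely many regimes.
\end{lemma}

\begin{proof}
Let $\lambda_N$ be the average of the laws of $\Phi_0,\dots,\Phi_{N-1}$. Let
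$\pi(A)$ be the limit of $\lambda_N(A)$ along a fixed free ultrafilter on
$\Nset$. Then $\pi$ is finitely additive and $\pi(\Gamma)=1$. By
\eqref{eq:doeblin} and the reverse Fatou lemma, $\varphi(A)\le\gamma$ implies
$\pi(A)\le\varepsilon$. Hence $A_i\downarrow\emptyset$ implies $\pi(A_i)\to0$,
and $\pi$ is a probability measure.

Uniform approximation by simple functions shows that $\int F\,d\pi$ is the
ultrafilter limit of $\int F\,d\lambda_N$ for every bounded measurable $F$.
Since $|\int P(x,A)\,\lambda_N(dx)-\lambda_N(A)|\le1/N$, the measure $\pi$ is
invariant for $P$. So the process $\mu$ generated from the initial distribution
$\pi$ is stationary. For an invariant $G$, we have
$\int h_G\,d\lambda_N=\calP(G)$ for all $N$. Therefore
$\mu(G)=\int h_G\,d\pi=\calP(G)$, and $\calP$ is AMS.

Take $\gamma$ for $\varepsilon=1/4$. Let $G$ be invariant with $\mu(G)>0$, and
put $A_G=\{x\mid h_G(x)>1/2\}$. Since $h_G(\Phi_i)\to\mathbf 1_G$, there is $x$
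with $h_G(x)>3/4$. For every $i$,
\[
 \tfrac34<h_G(x)=\int h_G(y)\,P^i(x,dy)\le\tfrac12+\tfrac12P^i(x,A_G).
\]
Thus $P^i(x,A_G)>1/2$ for all $i$, and \eqref{eq:doeblin} forces
$\varphi(A_G)>\gamma$. Disjoint sets $G$ have disjoint sets $A_G$. So a
partition of $\Omega$ into invariant sets of positive $\mu$-measure has at most
$\varphi(\Gamma)/\gamma$ parts. Choose one with the largest number of parts,
$G_1,\dots,G_b$. The processes $\mu(\,\cdot\mid G_j)$ are then ergodic, and
$\mu$ is their convex combination.
\end{proof}

It remains to check the mean delay. The invariant set
$\{\limsup_N\tau_N/N<\infty\}$ has probability one under $\calP$, and hence
under every regime $\mu_j$. By Birkhoff's theorem, $\tau_N/N$ converges
$\mu_j$-almost surely to $\Ex_{\mu_j}[t_0]$. This expectation is therefore
finite, which proves Theorem~\ref{thm:models}(b).

\section{Optimality}\label{sec:optimal}

The bound $|Q|\rho^n$ cannot be lowered even by one.

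\begin{theorem}
Let $l\ge2$, $n\ge1$ and $\rho\ge2$. There are a DTA with $l$ locations and $n$
clocks, and an SMP satisfying {\upshape($\ast$)} with a single regime, of span
$\rho$, such that $\dme$ takes exactly $l\rho^n$ values with positive
probability.
\end{theorem}

\begin{proof}
Let $m=\rho-1$ and $B=m(\rho+1)=\rho^2-1$. All delays are uniform on
$[\rho,\rho+1]$, and each state of the SMP is its own label. A sum of $j$
delays lies in $[j\rho,j(\rho+1)]$. These intervals are disjoint for
$j=1,\dots,m+1$, and the sum exceeds $B$ iff $j>m$. So the span is $\rho$.

Just before a letter is read, the \emph{age} of a clock is the number of delays
since its last reset (or since the start), replaced by $\infty$ if it exceeds
$m$. Guards with the constants $j(\rho+1)$, $1\le j\le m$, determine the vector
of ages $\alpha\in A=\{1,\dots,m,\infty\}^n$. Let $K=\rho^n$ and fix a
bijection $\mathit{code}:A\to\{1,\dots,K\}$.

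The only BSCC has the states $(i,u)$ with $0\le i<3m$ and $1\le u\le K$. For
$i<3m-1$, the successor of $(i,u)$ is $(i+1,u)$. The successor of $(3m-1,u)$ is
$(0,u')$, where $u'$ is uniformly random. One passage from $i=0$ to $i=3m-1$ is
a \emph{round}.

The locations are the residues modulo $l$. On every letter of the BSCC, the DTA
resets exactly the clocks of age $m$. The age vector then evolves by the
permutation $g$ of $A$ that acts on each coordinate by
$1\mapsto2\mapsto\dots\mapsto m\mapsto1$ and $\infty\mapsto\infty$. With
$\alpha$ the current age vector, the location changes in two cases only:
\begin{itemize}
\item on $(0,u)$ it is incremented if $u\le\mathit{code}(\alpha)$;
\item on $(1,u)$ it is decremented if $u\le\mathit{code}(g^{-1}(\alpha))$.
\end{itemize}
If a round starts with location $q$ and ages $\alpha$, then so does the next
one, because $g^m$ is the identity. The round visits $q+1$ once with
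probability $\mathit{code}(\alpha)/K$, and otherwise stays in $q$. By the law
of large numbers, almost surely
\[
 \dme_{q+1}=\frac{\mathit{code}(\alpha)}{3mK}\le\frac13,\qquad
 \dme_q=1-\dme_{q+1}.
\]
The largest component of $\dme$ determines $q$, and then $\dme_{q+1}$
determines $\alpha$.

It remains to reach every pair $(q,\alpha)$. For each pair, add a path of $m+1$
fresh states leading to $(0,1)$, and let the SMP start at the beginning of a
uniformly chosen path. The letters of the path, at positions $0,\dots,m$, send
the DTA to $q$. They reset a clock $x$ only at position $m+1-\alpha_x$, and not
at all if $\alpha_x=\infty$. The first round then starts with $(q,\alpha)$.
\end{proof}

Finite mean delay cannot be dropped from the statements about $\cme$, even
under~($\ast$). In particular, it has to be read into Corollary~3.2
of~\cite{BKKKR}, whose proof uses it.

\begin{proposition}
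Consider the one-state SMP with delay density $\frac12(1+t)^{-3/2}$ on
$[0,\infty)$, and the clock-free DTA that alternates between two locations.
Almost surely, $\cme$ is not well-defined.
\end{proposition}

\begin{proof}
The sums $U_N=t_1+t_3+\dots+t_{2N-1}$ and $U'_N=t_2+t_4+\dots+t_{2N}$ are
independent. We have $\Pr(t_1>x)=(1+x)^{-1/2}$, and so
$\Ex[\min(t_1,x)]\le2\sqrt x$. Truncating the summands at $16N^2$ and using
Markov's inequality gives $\Pr(U'_N\ge16N^2)\le1/2$. Also,
\[
 \Pr(U_N>32N^2)\ge1-\bigl(1-(1+32N^2)^{-1/2}\bigr)^N\ge1-e^{-1/6}.
\]
Hence the probability that $U_N/(U_N+U'_N)\ge2/3$ is bounded away from zero. So
the upper limit of this ratio is at least $2/3$ with positive probability. This
is a tail event, and it thus has probability one. By symmetry, the lower limit
is almost surely at most $1/3$.
\end{proof}

Finally, the restriction on ticking events cannot be removed from
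Theorem~\ref{thm:models}(b). Theorem~1 of~\cite{BKKR} gives a GSMP with bounded
delays and two simultaneously scheduled ticking events whose state frequencies
are not almost surely well-defined.

\section{Conclusions}

Timed automata and MSO sentences add no instability to a time-divergent AMS
process. Their discrete frequencies exist almost surely, and so do their timed
frequencies if the mean delay is finite. Each regime of the process yields
finitely many values, and for DTA the worst case is exactly $|Q|\rho^n$. To use
such measures with a further class of models, it suffices to verify the
hypotheses of Theorem~\ref{thm:main} for the models alone.

Our proofs do not say how to find the values. It would be interesting to know
which information about the supports of the delay laws suffices to approximate
them, and whether the bound $2^{|Q|\rho^n}$ for nondeterministic automata is
close to optimal.

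\appendix

\section{Proof of Lemma~\ref{lem:observers}}\label{app:observers}

(a) Let $M=Q\times\{0,1,2,\dots,\infty\}^n$ and $\iota=(q_0,0,\dots,0)$, and
put
\[
 M_r=Q\times\bigl(\{1,\dots,r-1\}\cup\{\infty\}\bigr)^n.
\]
The content $z_i=(q,(j_x)_x)$ describes the DTA just before it reads $a_i$. The
location is $q$. If $j_x<|W_i|$, then clock $x$ has the value
$\tau_i-\tau_{i-j_x}$, which can be read from $W_i$. Otherwise its value
exceeds $B$, and guards are evaluated as if it were $B+1$.

Thus $z_i$ and $W_i$ determine the edge taken on $a_i$. The map $\out$ returns
its target. The map $\upd$ stores the target, sets $j_x$ to $1$ for the reset
clocks, and increments the other $j_x$. It then replaces each
$j_x\ge|W_{i+1}|$ by $\infty$. This is correct, because a position before the
window lies more than $B$ time units in the past. The rules define Borel maps
for all arguments, and $\upd(z,W,W')\in M_{|W'|}$.

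(b) Take as memory contents the finite subsets of the set $M$ from~(a), with
initial content $\{\iota\}$, and replace $M_r$ by its power set. Apply the
update of~(a) to every element and every available edge. The output is the set
of the targets of these edges.

(c) Encode first-order variables by singleton sets, and encode the values of
free set variables by additional bits in the letters. We construct, by
induction on the formula, an observer over the extended alphabet that outputs
its truth value. All these observers have horizon $B$.

Each atom, and also the property of being a singleton, is checked by a DTA with
at most one clock. For $|\tau_x-\tau_y|\bowtie c$, the clock is reset at the
first marked position and tested at the second; if the positions coincide, the
answer is that of $0\bowtie c$. So (a) applies. Negation flips the output, and
conjunction is handled by the product of two observers.

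For $\exists X\psi$, take an observer for $\psi$ with memory $M$. A new memory
content is a finite set of pairs $(z,\beta)\in M\times\{0,1\}^*$, and $M'_r$ is
the power set of $M_r\times\{0,1\}^r$. We maintain the following invariant. At
position $i$, the pair $(z,\beta)$ is present iff some choice of the bits of
$X$ at positions $0,\dots,i$ leads the old observer to $z_i=z$ and has $\beta$
as its last $|W_i|$ bits.

The initial content is $\{(\iota,0),(\iota,1)\}$. Write $W\otimes\beta$ for the
word $W$ extended by the bits $\beta$. To update from $W$ to $W'$, consider
each stored $(z,\beta)$ and each bit $u$. Let $\beta'$ consist of the last
$|W'|$ bits of $\beta u$, and store
\[
 \bigl(\upd(z,W\otimes\beta,W'\otimes\beta'),\ \beta'\bigr).
\]
The lengths fit because $|W_{i+1}|\le|W_i|+1$. For arguments that do not come
from a computation, pairs whose lengths do not fit are ignored. The output is
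true iff $\out(z,W\otimes\beta)$ is true for some stored pair.\qed

\section{Proof of Proposition~\ref{prop:gsmp}}\label{app:gsmp}

Let $m=|\calE|$ and fix a linear order on $\calE$. We realize the GSMP using
independent samples $X_{k,e}$ with law $F_e$, for $k\ge1$ and $e\in\calE$, and
further independent randomness for $\Succ$. The sample $X_{k,e}$ is used if $e$
is new in $\Phi_k$. \emph{Step} $k$ leads from $\Phi_k$ to $\Phi_{k+1}$, and
$J_k$ is the set of events that fire in it. Let $\Gamma_R$ be the set of
configurations in which all remaining times are at most $R$.

Suppose that $\Phi_0=x=(s_0,\nu)$. An \emph{old instance} is a pair $(0,e)$
with $e\in\sched(s_0)$. A \emph{new instance} is a pair $(k,e)$ such that
$k\ge1$ and $e$ is new in $\Phi_k$. An instance $(k,e)$ is \emph{pending} in
$\Phi_k$ and in the subsequent configurations in which it continues. We call an
instance regular, irregular or ticking according to its event.

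The \emph{parent} of a new instance $(k,e)$ is the instance of $\min J_{k-1}$
that fires in step $k-1$. The event of the parent causes $e$. The \emph{due
times} of the instances satisfy
\begin{equation}\label{eq:due}
 y(0,e)=\nu(e),\qquad y(k,e)=y(\text{parent of }(k,e))+X_{k,e}.
\end{equation}
For $N\ge1$, the time $\tau_N$ is the due time of an instance that fires in
step $N-1$. So $\tau_N\le\max_e\nu(e)+\sum_{k\le N}\sum_eX_{k,e}$, and the law
of large numbers gives $\limsup_N\tau_N/N<\infty$ almost surely.

\subsection{Lifetimes of instances}

Choose $\delta>0$ such that $p=\prod_eF_e((\delta,\infty))^m$ is positive. A
block of steps $i,\dots,i+m$ is \emph{slow} if $X_{k,e}>\delta$ for all $e$ and
all $i<k\le i+m$. At least $m+1$ instances fire in the block, and at most $m$
are pending in $\Phi_i$. So some instance is both created and fired inside the
block, and a slow block lasts longer than $\delta$. Disjoint blocks are slow
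independently, each with probability $p$. In particular, $\tau_N\to\infty$
almost surely.

Split the steps $k,k+1,\dots$ into consecutive blocks. For $t\ge0$, let
$K_k(t)$ be the number of these steps up to the end of the
$(\lfloor t/\delta\rfloor+1)$-th slow block. Then
\[
 \tau_{k+K_k(t)}-\tau_k>t,\qquad
 \Ex[K_k(t)]\le\frac{m+1}{p}\Bigl(\frac t\delta+1\Bigr).
\]
The function $K_k$ depends only on samples with index greater than $k$. Hence
$\Lambda_{k,e}=K_k(X_{k,e})$ has a law that does not depend on $k$ or $x$. It
is integrable, because $F_e$ has a finite mean. We obtain:
\begin{itemize}
\item[(L1)] a new instance $(k,e)$ is pending in at most $\Lambda_{k,e}$
  configurations;
\item[(L2)] if $x\in\Gamma_R$, then old instances are pending only in the first
  $K_0(R)$ configurations.
\end{itemize}

\begin{lemma}\label{lem:tight}
There is a function $\eta$ with $\lim_{R\to\infty}\eta(R)=0$ such that for all
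$x\in\Gamma$,
\[
 \limsup_{N\to\infty}\frac1N\sum_{i<N}P^i(x,\Gamma\setminus\Gamma_R)\le\eta(R).
\]
\end{lemma}

\begin{proof}
Put $\eta(R)=\sum_e\Ex\bigl[\Lambda_{1,e}\mathbf 1[X_{1,e}>R]\bigr]$, which
tends to $0$ by dominated convergence. If $\Phi_i\notin\Gamma_R$, then either
an old instance is pending in $\Phi_i$, or a new instance $(k,e)$ with $k\le i$
and $X_{k,e}>R$ is. By (L1) and (L2), the expected number of such $i<N$ is at
most $\Ex[K_0(\max_e\nu(e))]+N\eta(R)$.
\end{proof}

\subsection{Skeletons and anchors}

A \emph{skeleton} of length $\ell\ge1$ is a sequence
$\kappa=s_0J_0s_1\cdots J_{\ell-1}s_\ell$ with
$\emptyset\ne J_i\subseteq\sched(s_i)$ and $\Succ(s_i,J_i)(s_{i+1})>0$. There
are finitely many skeletons of each length, and almost every run follows one of
them. The skeleton determines the instances created up to $\Phi_\ell$, their
parents, and the configurations among $\Phi_0,\dots,\Phi_\ell$ in which they
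are pending.

Let $v^*$ be the instance of $\min J_{\ell-1}$ that fires in step $\ell-1$. An
instance is \emph{final} if it is $v^*$ or is pending in $\Phi_\ell$. The
\emph{anchor} of an instance $v$ is the first instance that is old or regular
in the sequence consisting of $v$, its parent, the parent of its parent, and so
on. A skeleton is \emph{good} if at most one old instance occurs among the
anchors of its final instances.

\begin{lemma}\label{lem:good}
For every $R$, the probability that the skeleton of the first $\ell$ steps is
not good tends to $0$ as $\ell\to\infty$, uniformly over $x\in\Gamma_R$.
\end{lemma}

\begin{proof}
Let $v$ be a final instance with an old anchor. Its \emph{line} is the sequence
$v_0,v_1,\dots,v_j=v$, where $v_0$ is the anchor and each member is the parent
of the next. The instances $v_1,\dots,v_j$ are irregular. If $1\le i\le j-m$,
then some event occurs twice in $v_i,\dots,v_j$, and so $v_i$ is ticking. A
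line therefore has at most $m+1$ non-ticking members. Moreover, a member is
created by the step in which its parent fires, and $v$ is pending in
$\Phi_{\ell-1}$ or $\Phi_\ell$. So in each of $\Phi_0,\dots,\Phi_{\ell-1}$,
some member of the line is pending.

If the skeleton is not good, there are two lines with different old anchors.
They are disjoint, because following parents from any instance leads to a
unique old instance. In each of $\Phi_0,\dots,\Phi_{\ell-1}$ the two lines thus
have two different pending members. By admissibility, one of these two is not
ticking. Hence one of at most $2m+2$ instances is pending in at least $c\ell$
of these configurations, where $c=1/(2m+2)$. By (L1) and (L2), this has
probability at most
\[
 \Pr(K_0(R)\ge c\ell)+\ell\sum_e\Pr(\Lambda_{1,e}\ge c\ell).
\]
The bound does not depend on $x$. It tends to $0$ because $K_0(R)$ and all
$\Lambda_{1,e}$ are integrable.
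\end{proof}

\subsection{The dominating measure}

\begin{lemma}\label{lem:smooth}
There is a finite measure $\varphi$ on $\Gamma$ such that for all $R$ and
$\varepsilon>0$ there are $\ell$ and $\gamma>0$ with
$P^\ell(x,A)\le\varepsilon$ whenever $x\in\Gamma_R$ and $\varphi(A)\le\gamma$.
\end{lemma}

\begin{proof}
Fix a good skeleton $\kappa$ of length $\ell$, and a configuration
$x=(s_0,\nu)\in\Gamma_R$ with the first state of $\kappa$. Let $X\in\Rset^d$ be
the vector of samples of the new regular instances of $\kappa$. Let $X'$ be the
vector of samples of its new irregular instances, and $\xi$ the law of $X'$. We
do \emph{not} condition on the run following $\kappa$. So $X$ and $X'$ are
independent and $X$ has a density. (If $d=0$, Lebesgue measure on $\Rset^0$ is
the unit point mass.) We use \eqref{eq:due}, with the parents prescribed by
$\kappa$, to define $y(v)$ for all values of the samples.

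If an old instance $(0,e)$ is the anchor of a final instance, put $u=\nu(e)$.
Otherwise put $u=0$. Since $\kappa$ is good, $u$ is well-defined. Let
$Y\in\Rset^d$ have the coordinates $y(v)-u$, where $v$ ranges over the new
regular instances.

For a final instance $v$, the number $y(v)-u$ is the sum of
$y(\text{anchor of }v)-u$ and of certain coordinates of $X'$. The first term is
either $0$ or a coordinate of $Y$. On runs that follow $\kappa$, an instance
$v$ pending in $\Phi_\ell$ has the remaining time
\[
 y(v)-y(v^*)=(y(v)-u)-(y(v^*)-u).
\]
Hence $\Phi_\ell=g_\kappa(Y,X')$ on these runs, where $g_\kappa$ is a Borel map
into $\{s_\ell\}\times\Rset^{\sched(s_\ell)}$ that depends only on $\kappa$,
and not on $\nu$.

Next, write $Y=Y^0+\beta$. Here $Y^0_v$ is the sum of the samples of $v$ and of
its new ancestors, and $\beta_v=\nu(e)-u\in[-R,R]$, where $(0,e)$ is the old
ancestor of $v$. The vector $Y^0$ does not depend on $\nu$. If the instances
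are ordered by their creation, then $Y^0=UX+U'X'$, where the matrix $U$ is
triangular with unit diagonal. So $(Y^0,X')$ has a density $\psi_\kappa$ with
respect to $dy\otimes\xi$.

Let $\lambda_\kappa$ be the finite measure $e^{-\|y\|_1}dy\otimes\xi$. For
$D>0$ put
\[
 \zeta_\kappa(D)=\Pr\bigl(\psi_\kappa(Y^0,X')>D\ \text{ or }\ \|Y^0\|_1>D\bigr).
\]
This number does not depend on $x$ and tends to $0$ as $D\to\infty$. Outside
the event just displayed, the density is at most $D$ and $\|Y\|_1\le D+dR$.
Translation invariance of Lebesgue measure gives
\begin{align}
 \Pr(\text{the run follows }\kappa,\ \Phi_\ell\in A)
 &\le\Pr\bigl((Y^0+\beta,X')\in g_\kappa^{-1}(A)\bigr)\notag\\
 &\le\zeta_\kappa(D)+De^{D+dR}\,\lambda_\kappa(g_\kappa^{-1}(A)).
 \label{eq:dominate}
\end{align}

Define $\varphi(A)=\sum_\kappa c_\kappa\lambda_\kappa(g_\kappa^{-1}(A))$. The
sum ranges over the countably many good skeletons of all lengths, and the
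weights $c_\kappa>0$ are chosen so that $\varphi$ is finite. This measure does
not depend on $R$ or $x$.

Given $R$ and $\varepsilon$, use Lemma~\ref{lem:good} to choose $\ell$ such
that the skeleton fails to be good with probability at most $\varepsilon/3$.
Then choose $D$ such that the numbers $\zeta_\kappa(D)$, over the finitely many
good skeletons of length $\ell$, add up to at most $\varepsilon/3$. If
$\varphi(A)\le\gamma$, then
$\lambda_\kappa(g_\kappa^{-1}(A))\le\gamma/c_\kappa$. So for a sufficiently
small $\gamma$, the last terms of~\eqref{eq:dominate} also add up to at most
$\varepsilon/3$.
\end{proof}

We can now derive~\eqref{eq:doeblin}. Given $\varepsilon$, choose $R$ with
$\eta(R)\le\varepsilon/2$. Take $\ell$ and $\gamma$ from
Lemma~\ref{lem:smooth} for $R$ and $\varepsilon/2$. If $\varphi(A)\le\gamma$,
then the Markov property gives, for all $x\in\Gamma$ and $i\ge0$,
\[
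 P^{i+\ell}(x,A)\le P^i(x,\Gamma\setminus\Gamma_R)+\varepsilon/2.
\]
Averaging over $i$ and applying Lemma~\ref{lem:tight} completes the proof of
Proposition~\ref{prop:gsmp}.\qed

\end{document}
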